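# The price of exact smoothing in discrete eigenvalue optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how smooth a surrogate of the minimum eigenvalue can be if it must still select an optimal design on every integral instance of dimension $n$ and trace at most $T$. Hendrych, Besançon and Pokutta separate distinct objective values by $T^{1-n^2}$ and take the entropic smoothing parameter below this gap. We show that roughly the square root of their parameter suffices: the exponent $n^2-1$ can be replaced by $n\lfloor n/2\rfloor-1$. For Hermitian instances over the Gaussian integers, both exponents are exact in every dimension. Objective values do come as close as $T^{1-n^2}$, and no symmetric concave smoothing improves on $n\lfloor n/2\rfloor-1$. For real instances, we determine both exponents within a factor tending to two, and we obtain their leading terms under two standard conjectures of number theory.

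## 1 Introduction

We consider the design problem
$$\max\ \lambda_{\min}(M(\mathbf x))\quad\text{s.t.}\quad \sum_{i=1}^m x_i=N,\quad \mathbf x\in\{0,1\}^m,\qquad M(\mathbf x)=C+\sum_{i=1}^m x_i\mathbf m_i\mathbf m_i^*, \tag{1}$$
where $C\succeq0$ is an $n\times n$ matrix and $n\ge2$. Feasible points are called *designs*. The case $C=0$ is E-optimal experiment design.

An instance is *integral* if the entries of $C$ and of the $\mathbf m_i$ lie in a ring $\mathcal O$, which is either $\mathbb Z$ (*real* instances) or $\mathbb Z[\mathrm i]$ (*complex* instances). Its *trace bound* is $\operatorname{Tr}C$ plus the sum of the $N$ largest values $\|\mathbf m_i\|^2$.

Hendrych, Besançon and Pokutta [1] solve the real problem by branch-and-bound. They replace $\lambda_{\min}$ by Nesterov's entropic smoothing [2],
$$g_\mu(\mathbf x)=-\mu\log\operatorname{Tr}e^{-M(\mathbf x)/\mu}+\mu\log n .$$
The Frank-Wolfe iteration bound at a node is proportional to $1/\mu$, so a large $\mu$ is desirable. For integral instances with trace bound $T$, they show that a non-optimal design loses at least $T^{1-n^2}$. Any $\mu<T^{1-n^2}/\log n$ is therefore safe.

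This argument compares the smoothing error with the worst gap between objective values. We ask whether that gap is attained, and whether it really governs the choice of $\mu$. For complex instances, it is attained. In both the real and the complex case, it does not govern $\mu$. Smoothing can misrank an optimal design only if its *two* smallest eigenvalues are both close to the value of a competitor, and integrality restricts this much more strongly.

Section 2 gives the improved smoothing parameter. Section 3 proves matching lower bounds for complex instances, and Section 4 treats real instances. The proofs are collected in Appendix A.

**Contributions.** We determine or bound the exponent of $T$ in two quantities, for fixed $n$ and $T\to\infty$.

| | Reciprocal of the smallest gap | Best smoothness constant of an exact smoothing |
|---|---|---|
| Upper bound from [1] | $n^2-1$ | $n^2-1$ |
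| Complex instances | exactly $n^2-1$ | exactly $n\lfloor n/2\rfloor-1$ |
| Real instances | between $\frac{n(n+1)}2-1$ and $n^2-1$ | between $\lfloor n/2\rfloor^2-1$ and $n\lfloor n/2\rfloor-1$ |

The new safe parameter is explicit and valid for all $n$ and $T$. The lower bounds hold for plain E-optimal design and apply to every symmetric concave smoothing. We do not determine the real exponents exactly.

**Related work.** Samakhoana and Grimmer [3] show that log-sum-exp is a nearly optimal smoothing of the maximum in terms of uniform error. Our criterion is the preservation of discrete optimizers.

The gap bound in [1] is a form of Liouville's inequality. The sharpness of this inequality in terms of polynomial heights is studied in [4] and established for all pairs of degrees in [5]. Our setting has further requirements. All conjugates must be real and of size $O(T)$, the close roots must be the smallest ones, and they must be eigenvalues of self-adjoint integral matrices of prescribed size.

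Abrams, Landau, Pommersheim and Srivastava [6] construct integer matrices of height $h$ with eigenvalue gap at most $h^{-n^2/16+o(n^2)}$. Their matrices are not symmetric. Like them, we use Mignotte's idea [7] of perturbing a polynomial by a high power of the variable near a tiny root.

Realizing algebraic integers through trace forms on ideals is a classical method [8, 9], and class field theory is used to make such forms unimodular in, for example, [10]. Proposition 3 adapts this method. Proposition 4 uses harmonic frames with no tight subframe, which are studied in [11].

### Notation

The eigenvalues of a Hermitian matrix are $\lambda_1\le\dots\le\lambda_n$, and $\boldsymbol\lambda$ is the vector they form. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\mathbf e_j$ for the unit vectors. The positive constants $c_n,C_n$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $n$.

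## 2 Exact smoothing of the minimum eigenvalue

An *$L$-smoothing* is a permutation-invariant concave function $\varphi:\mathbb R^n\to\mathbb R$ with $L$-Lipschitz gradient such that $|\varphi(\mathbf z)-\min_jz_j|\le1$ for all $\mathbf z$. Entropic smoothing is a $1/\mu$-smoothing whenever $\mu\log n\le1$.

A smoothing is *exact* on an instance if every design maximizing $\varphi(\boldsymbol\lambda(M(\mathbf x)))$ is optimal for (1). We ask only for this inclusion, since smoothing may break ties between optimal designs.

Over all instances with entries in $\mathcal O$, dimension $n$ and trace bound at most $T$, we define:

- $\delta_{\mathcal O}(n,T)$, the least difference between the optimal value and the value of a non-optimal design;
- $L_{\mathcal O}(n,T)$, the infimum of the $L$ for which some $L$-smoothing is exact on all these instances.

Our starting point is a separation bound that also involves the second eigenvalue.

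**Lemma 1 (Separation of two eigenvalues).** *Let $A,B\in\mathbb Z[\mathrm i]^{n\times n}$ be Hermitian with spectra in $[0,T]$, where $T\ge1$. Suppose that $\delta=\lambda_1(A)-\lambda_1(B)>0$, and put $\Delta=\lambda_2(A)-\lambda_1(B)$. Then*
$$\delta\Delta\ge T^{2-n^2}\qquad\text{and}\qquad \Delta\ge T^{1-n\lfloor n/2\rfloor}.$$

Since $\Delta\le T$, the first inequality contains the bound $\delta\ge T^{1-n^2}$ of [1]. The smoothing parameter only has to resolve $\Delta$, while $\delta$ enters through a logarithm.

**Theorem 1 (Safe smoothing parameter).** *Let $T\ge1$. Put $\Lambda=\log(2n)$ for even $n$ and $\Lambda=\log(2nT^n)$ for odd $n$. If*
$$0<\mu\le \frac{1}{\Lambda\,T^{\,n\lfloor n/2\rfloor-1}},$$
*then $g_\mu$ is exact on every real or complex integral instance with trace bound at most $T$.*

For $n=10$, the exponent drops from $99$ to $49$. The proof compares two designs at a time and uses $T$ only as a bound on their largest eigenvalues. It therefore also applies at branch-and-bound nodes and under arbitrary combinatorial constraints.

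When the optimum has an eigengap, a far larger parameter is safe.

**Proposition 1 (Safe smoothing from an eigengap).** *Suppose an integral instance with trace bound at most $T$, where $T\ge1$, has an optimal design with $\gamma=\lambda_2-\lambda_1>0$. Then $g_\mu$ is exact on it for all $0<\mu\le\gamma/\log(2nT^{n^2})$.*

## 3 Lower bounds for complex instances

The following theorem shows that neither the gap bound of [1] nor the exponent in Theorem 1 can be improved over $\mathbb Z[\mathrm i]$.

**Theorem 2 (Exact exponents).** *For every $n\ge2$ and all sufficiently large $T$,*
$$T^{1-n^2}\le\delta_{\mathbb Z[\mathrm i]}(n,T)\le C_n\,T^{1-n^2}$$
*and*
$$c_n\,T^{\,n\lfloor n/2\rfloor-1}\le L_{\mathbb Z[\mathrm i]}(n,T)\le\Lambda\,T^{\,n\lfloor n/2\rfloor-1}.$$

Entropic smoothing is thus optimal among exact smoothings, up to a constant factor for even $n$ and a factor $O(\log T)$ for odd $n$.

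The construction has four steps. First, we build two real-rooted polynomials whose smallest roots are as close as Liouville's inequality permits. For a large integer $u$, put
$$t=4u^2,\qquad U_d=I_d+\sum_{j=1}^{d-1}(2ju+1)\,\mathbf e_j\mathbf e_{j+1}^\top .$$

**Proposition 2 (Close smallest roots).** *Fix $1\le d\le k\le n$ with $k=d$ or $k\ge2d$, and fix a sign. Let $p$ be the characteristic polynomial of $U_d^\top U_d$. There is an odd integer $\ell>0$ such that, for all large $u$, some $q\in\mathbb Z[\lambda]$ of degree $k$ and leading coefficient $\ell$ has the following properties.*

1. *The roots $p_1<\dots<p_d$ of $p$ and $q_1<\dots<q_k$ of $q$ are real, and $p_j$ and $q_j$ lie within $t/4$ of $(j-1)^2t$.*
2. *The difference $p_1-q_1$ has the chosen sign, and $|p_1-q_1|\asymp t^{1-dk}$.*
3. *The polynomial $q$ is irreducible over $\mathbb Q$ and squarefree modulo $2$.*

Second, we realize $q$ by a matrix. To preserve the exponent, we can afford no extra dimension and only a bounded rescaling.

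**Proposition 3 (Hermitian realization).** *For each $k$ there is an integer $D_k\ge1$ with the following property. Let $f\in\mathbb Z[\lambda]$ have degree $k$ and be monic, irreducible, real-rooted and squarefree modulo $2$. Then there is a Hermitian $H\in\mathbb Z[\mathrm i]^{k\times k}$ such that $H/D_k$ has characteristic polynomial $f$.*

The condition modulo $2$ cannot simply be dropped. The polynomial $\lambda^2-7$ has no such realization, because $7$ is not a sum of three rational squares.

Third, any two matrices can be made the two best designs of an instance that has only a budget constraint.

**Proposition 4 (Two competing designs).** *There is an integer $D\ge1$, depending only on $n$, with the following property. Let $A,B\in\mathcal O^{n\times n}$ be Hermitian with norms at most an integer $h\ge1$. Then some instance over $\mathcal O$ with $C=0$ and trace bound $O(h)$ has two designs with positive definite matrices*
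$$D(A+\tau I)\quad\text{and}\quad D(B+\tau I)$$
*for a common integer $\tau$, and every other design has a strictly smaller value than both.*

Finally, every smoothing penalizes a double eigenvalue.

**Proposition 5 (Misranking a double eigenvalue).** *Let $\mathbf a,\mathbf b\in\mathbb R^n$ and $\delta>0$ satisfy*
$$a_1=a_2=b_1+\delta,\qquad b_2\ge a_1+2\delta,\qquad b_j\ge a_j\ge a_1+4\quad(j\ge3).$$
*Then $\varphi(\mathbf b)\ge\varphi(\mathbf a)$ for every $L$-smoothing with $L\le1/(10\delta)$.*

The two exponents in Theorem 2 come from the degrees $(d,k)=(n,n)$ and $(d,k)=(\lfloor n/2\rfloor,n)$. In the second case, the optimal design carries two copies of each root of $p$.

## 4 Analysis for real instances

Theorem 1 and Propositions 2, 4 and 5 apply to real data. Proposition 3 applies only after doubling the dimension. For the gap, a direct construction from a tridiagonal pencil does better than doubling.

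**Theorem 3 (Real instances).** *For every $n\ge2$ and all sufficiently large $T$,*
$$T^{1-n^2}\le\delta_{\mathbb Z}(n,T)\le C_n\,T^{1-n(n+1)/2}$$
*and*
$$c_n\,T^{\lfloor n/2\rfloor^2-1}\le L_{\mathbb Z}(n,T)\le\Lambda\,T^{\,n\lfloor n/2\rfloor-1}.$$

Since $n(n+1)/2>n\lfloor n/2\rfloor$, the safe parameter exceeds the worst gap by a power of $T$ for real data as well.

The remaining loss is arithmetic. A unimodular real trace form requires the different of a number field to be a square in its narrow class group, whereas the Hermitian form only requires it to be a norm. Two standard conjectures allow this defect to be corrected cheaply. One is the generalized Riemann hypothesis (GRH) for Dedekind zeta functions. The other is the *$2$-torsion conjecture*, which states that $|\mathrm{Cl}(K)[2]|\le|\operatorname{disc}K|^{o(1)}$ for number fields $K$ of fixed degree; see [12].

**Proposition 6 (Conditional leading terms).** *Assume GRH and the $2$-torsion conjecture. Let $n\ge5$ and $k=n-3$. Then, as $T\to\infty$,*
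$$\delta_{\mathbb Z}(n,T)\le T^{1-k^2+o(1)}\qquad\text{and}\qquad L_{\mathbb Z}(n,T)\ge T^{\,k\lfloor k/2\rfloor-1-o(1)}.$$

The real exponents would then be $n^2-O(n)$ and $n^2/2-O(n)$. No other result of this paper uses these conjectures.

## 5 Conclusion

The cost of exact smoothing is set by double eigenvalues, and its exponent is about half that of the worst gap between objective values. For complex instances we found both exponents and showed that changing the smoothing function cannot lower this cost by a power of $T$.

We leave open the exact real exponents and the need for the factor $\log T$ in odd dimension. Our lower bounds concern fixed $n$ and large $T$. They say nothing about instances with bounded entries, such as unweighted graphs.

## A Proofs of the main results

Lemma 1 follows from the integrality of resultants and discriminants.

*Proof of Lemma 1.* Write $\alpha_j=\lambda_j(A)$ and $\beta=\lambda_1(B)$. The characteristic polynomials $\chi_A,\chi_B$ lie in $\mathbb Z[\lambda]$. Let $f$ be the minimal polynomial of $\beta$. It divides $\chi_B$, and it is coprime to $\chi_A$ because $\beta<\alpha_1$.

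The resultant of $f$ and $\chi_A$ is therefore a nonzero integer. Its absolute value is a product of at most $n^2$ distances, each at most $T$, and two of these are $\delta$ and $\Delta$. This proves the first inequality.

For the second, suppose first that $\alpha_1$ and $\alpha_2$ are distinct and algebraically conjugate. The discriminant of their minimal polynomial gives $(\alpha_2-\alpha_1)^2T^{n(n-1)-2}\ge1$. Hence
$$\Delta\ge\alpha_2-\alpha_1\ge T^{1-n(n-1)/2}\ge T^{1-n\lfloor n/2\rfloor}.$$

Otherwise they are equal or non-conjugate. In both cases the product of their minimal polynomials divides $\chi_A$. So some $\alpha_j$ with $j\in\{1,2\}$ has degree at most $\lfloor n/2\rfloor$. The resultant of its minimal polynomial with $f$ gives $\Delta\ge\alpha_j-\beta\ge T^{1-n\lfloor n/2\rfloor}$. ∎

Both safety results come from one inequality for a misranked pair.

*Proof of Theorem 1 and Proposition 1.* Suppose that a non-optimal design with matrix $B$ maximizes $g_\mu$. Let $A$ be the matrix of any optimal design, and keep the notation above. Then
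$$e^{-\beta/\mu}\le\operatorname{Tr}e^{-B/\mu}\le\operatorname{Tr}e^{-A/\mu}\le e^{-\alpha_1/\mu}+(n-1)e^{-\alpha_2/\mu}.$$
With $y=\Delta/\mu$, this gives $1-e^{-\delta/\mu}\le(n-1)e^{-y}$. Since $1/(1-e^{-x})\le1+1/x$ for $x>0$,
$$e^y\le(n-1)(1+\mu/\delta). \tag{2}$$

For Theorem 1, let $\kappa=n^2-2n\lfloor n/2\rfloor$, so that $e^\Lambda=2nT^\kappa$ and $\Lambda>1$. Lemma 1 gives $y\ge\Lambda$ and
$$\frac\mu\delta=\frac{\mu^2y}{\delta\Delta}\le\frac{yT^\kappa}{\Lambda^2}.$$
Dividing (2) by $y$, we obtain
$$\frac{e^y}{y}\le\frac{2(n-1)T^\kappa}{\Lambda}<\frac{e^\Lambda}{\Lambda}.$$
This is impossible, because $e^y/y$ increases on $[1,\infty)$.

For Proposition 1, choose $A$ with eigengap $\gamma$. Then $y>\gamma/\mu\ge\log(2nT^{n^2})$. Also $\mu\le T$ and $\delta\ge T^{1-n^2}$, so $\mu/\delta\le T^{n^2}$. This again contradicts (2). ∎

The polynomial $q$ is chosen to be congruent to a monomial modulo $p$.

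*Proof of Proposition 2.* The singular values of $U_d-I$ are $0$ and $2ju+1$ for $1\le j<d$. By Weyl's inequality, $0<p_1\le1$ and $p_j/t\to(j-1)^2$ as $u\to\infty$. Since $\det U_d=1$,
$$p_1=\frac1{p_2\cdots p_d}\asymp t^{1-d}. \tag{3}$$

Modulo $2$, the matrix $U_d^\top U_d$ is tridiagonal, with diagonal $(1,0,\dots,0)$ and ones next to the diagonal. The characteristic polynomials of its leading blocks satisfy $P_0=1$, $P_1=\lambda+1$ and $P_{j+1}=\lambda P_j+P_{j-1}$. By induction,
$$z^dP_d(z+z^{-1})=1+z+\dots+z^{2d}\quad\text{over }\mathbb F_2 .$$
The right side divides the separable polynomial $z^{2d+1}-1$. Hence $P_d$, the reduction of $p$, is squarefree.

Fix a monic squarefree $\bar r\in\mathbb F_2[\lambda]$ of degree $k-d$ that is coprime to $P_d$. For $k=d$, take $\bar r=1$. For $k\ge2d$, take an irreducible polynomial other than $P_d$, except when $(d,k)=(2,4)$, where we take $\lambda(\lambda+1)$.

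Let $r_0$ be a fixed integer polynomial of degree less than $k-d$ with $\lambda^{k-d}+r_0\equiv\bar r$, where $r_0=0$ if $k=d$. For an odd integer $\rho>2$ and $\varepsilon\in\{\pm1\}$, define
$$r=\prod_{j=d}^{k-1}(\lambda-j^2t)+r_0,\qquad q=\rho\,p\,r+2\varepsilon\lambda^k .$$
The leading coefficient $\ell=\rho+2\varepsilon$ is odd. As $t$ is even, $q\equiv P_d\,\bar r$ is squarefree modulo $2$.

As $u\to\infty$, coefficientwise,
$$t^{-k}q(tz)\longrightarrow\rho\prod_{j=0}^{k-1}(z-j^2)+2\varepsilon z^k .$$
Fix $\rho$ so large that this limit changes sign between $j^2-\frac14$ and $j^2+\frac14$ for each $0\le j<k$. Property 1 then holds for large $u$.

Evaluating $q$ at $p_1$ gives
$$\ell\,(p_1-q_1)\prod_{j=2}^k(p_1-q_j)=2\varepsilon p_1^k .$$
Thus $p_1-q_1$ has sign $(-1)^{k-1}\varepsilon$, which we may choose. By (3),
$$|p_1-q_1|\asymp t^{k(1-d)-(k-1)}=t^{1-dk}.$$

Finally, $p$ and $q$ are coprime, because $q\equiv2\varepsilon\lambda^k \pmod p$ and $p(0)\ne0$. Let $k'$ be the degree of the algebraic integer $\ell q_1$. The resultant of its minimal polynomial with $\ell^dp(\lambda/\ell)$ is a nonzero integer, so $|p_1-q_1|\ge c_nt^{1-dk'}$. For large $u$ this forces $k'=k$, so $q$ is irreducible. ∎

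For the Hermitian realization, we find a unimodular lattice on which a root of $f$ acts self-adjointly.

*Proof of Proposition 3.* Let $\theta$ be a root of $f$. Put $K=\mathbb Q(\theta)$ and $F=K(\mathrm i)$, and let $\mathfrak d$ be the different of $K$. The field $K$ is totally real and has odd discriminant. Consequently $F/K$ is ramified above $2$, and the different of $F/\mathbb Q(\mathrm i)$ is $\mathfrak d\mathcal O_F$.

By class field theory, the norms of ideals of $F$ form a subgroup of index $[F\cap K^+:K]$ in the narrow class group of $K$. Here $K^+$ is the maximal abelian extension of $K$ that is unramified at all finite primes. Since $F/K$ is quadratic and ramified above $2$, this index is $1$. So there are a fractional ideal $\mathfrak a$ of $F$ and a totally positive $c\in K$ with
$$c\,\mathfrak a\bar{\mathfrak a}=\mathfrak d^{-1}\mathcal O_F .$$

The ideal $\mathfrak a$ is a free $\mathbb Z[\mathrm i]$-module of rank $k$. Equip it with the Hermitian form
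$$\langle x,y\rangle=\operatorname{Tr}_{F/\mathbb Q(\mathrm i)}(c\,x\bar y).$$
This form is positive definite, because $K$ is totally real and $c$ is totally positive. The dual lattice is $(c\,\bar{\mathfrak a}\,\mathfrak d)^{-1}=\mathfrak a$. The Gram matrix is therefore integral with determinant $1$. Multiplication by $\theta$ preserves $\mathfrak a$, is self-adjoint, and has characteristic polynomial $f$.

By Landherr's theorem [13, Ch. 10], a nondegenerate Hermitian space over $\mathbb Q(\mathrm i)$ is determined by its rank, its signature and its determinant modulo norms. Hence $\mathfrak a$ is isometric to a lattice $\Gamma$ in $\mathbb Q(\mathrm i)^k$ with the standard form.

By reduction theory, there are finitely many isometry classes of positive definite unimodular Hermitian lattices of rank $k$. We may therefore take $\Gamma$ from a finite list depending only on $k$. Choose an integer $w\ge1$ with
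$$w\,\mathbb Z[\mathrm i]^k\subseteq\Gamma\subseteq w^{-1}\mathbb Z[\mathrm i]^k$$
for every $\Gamma$ on the list. In standard coordinates, multiplication by $w^2\theta$ is then a Hermitian matrix over $\mathbb Z[\mathrm i]$. Take $D_k=w^2$. ∎

To isolate two designs, we attach $A$ and $B$ to two tight frames that cannot be mixed without loss.

*Proof of Proposition 4.* Fix a prime $N\ge4n^2+n$, and put $\sigma=2nh$.

*Factoring the matrices.* By diagonal dominance, $A+\sigma I$ is a nonnegative integer combination of at most $n^2$ matrices $\mathbf v\mathbf v^*$. Here each $\mathbf v$ is of the form $\mathbf e_j$ or $\mathbf e_j+\omega\mathbf e_l$, with $\omega$ a unit of $\mathcal O$. Write each coefficient as a sum of four squares and pad with zero rows. This gives
$$A+\sigma I=W_A^*W_A,\qquad W_A\in\mathcal O^{(N-n)\times n},\qquad\|W_A\|\le\sqrt{\sigma+h}.$$
Define $W_B$ in the same way.

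*Choosing the frames.* Let $X\in\mathbb R^{N\times n}$ have rows indexed by $j\in\mathbb Z/N$ and columns
$$\sqrt{2/N}\cos(2\pi jl/N),\qquad\sqrt{2/N}\sin(2\pi jl/N)\qquad(1\le l\le\lfloor n/2\rfloor),$$
together with the constant column $1/\sqrt N$ if $n$ is odd. The columns are orthonormal, and every row has squared norm $n/N$.

For a nonempty proper set $J$ of rows, let $S_J$ be the sum of their outer products. The matrix $S_J$ is not scalar. Otherwise its leading $2\times2$ block would give $\sum_{j\in J}e^{4\pi\mathrm ij/N}=0$, which is impossible for an odd prime $N$. A generic $Q\in SO(n)$ therefore satisfies $Q^\top S_JQ\ne S_{J'}$ for all nonempty proper $J,J'$.

Consider a *mixed* selection of $N$ rows, which uses both $X$ and $XQ$. Its Gram matrix is $I-S_{J'}+Q^\top S_JQ$ with $|J|=|J'|$. This matrix has trace $n$ and differs from $I$, so its smallest eigenvalue is less than $1$.

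Complete $X$ and $XQ$ to matrices in $SO(N)$. Rational matrices are dense in $SO(N)$, so we can approximate these by rational $O_A,O_B\in SO(N)$ while keeping the finitely many strict inequalities. Thus, for some $\eta>0$, every mixed selection from their first $n$ columns has smallest singular value at most $1-\eta$. Let $w$ be a common denominator of $O_A$ and $O_B$. All these choices depend only on $n$.

*Building the instance.* For an integer $s\ge1$, take as the $2N$ row vectors $\mathbf m_i^*$ the rows of
$$w\,O_A\begin{bmatrix}sI\\W_A\end{bmatrix}\qquad\text{and}\qquad w\,O_B\begin{bmatrix}sI\\W_B\end{bmatrix},$$
with budget $N$. The two unmixed designs have the required matrices, with $D=w^2$ and $\tau=s^2+\sigma$. Their values are at least $w^2s^2$.

The rows of a mixed design have smallest singular value at most
$$w\big((1-\eta)s+2\sqrt{\sigma+h}\big).$$
This is less than $ws$ for a suitable $s=O(\sqrt h)$. The trace bound is then $O(h)$. ∎

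The penalty on a double eigenvalue follows from symmetry and a first-order expansion.

*Proof of Proposition 5.* On each ray $\mathbf z+\mathbb R_{\ge0}\mathbf e_j$, the function $\varphi$ is concave and bounded below. Hence it is nondecreasing in each coordinate.

By symmetry, $\partial_1\varphi(\mathbf a)=\partial_2\varphi(\mathbf a)$. Call this value $v$. Concavity and the uniform error bound give
$$a_1+3\le\varphi(\mathbf a+4\mathbf e_1+4\mathbf e_2)\le\varphi(\mathbf a)+8v\le a_1+1+8v,$$
so $v\ge1/4$. Since $\mathbf b\ge\mathbf a-\delta\mathbf e_1+2\delta\mathbf e_2$ coordinatewise,
$$\varphi(\mathbf b)\ge\varphi(\mathbf a)+v\delta-\tfrac52L\delta^2\ge\varphi(\mathbf a).\qquad∎$$

The next lemma combines these steps in the form used for all three smoothing lower bounds.

**Lemma 2.** *Let $p,q$ be as in Proposition 2, let $\nu\ge1$, and let $A,B\in\mathcal O^{n\times n}$ be Hermitian with $\lambda_1(A)>\lambda_1(B)$. Assume that:*

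- *the spectrum of $A/\nu$ consists of the roots of one of $p,q$, each taken twice, and possibly copies of $t$;*
- *the spectrum of $B/\nu$ consists of the roots of the other, each taken once, and possibly copies of $n^2t$.*

*Then $L_{\mathcal O}(n,C_n\nu t)\ge c_nt^{dk-1}/\nu$ for large $u$.*

*Proof.* Let $\mathbf a=\boldsymbol\lambda(A/\nu)$ and $\mathbf b=\boldsymbol\lambda(B/\nu)$. Then $a_1=a_2=b_1+|p_1-q_1|$ and $b_2\ge a_1+t/2$. For $j\ge3$,
$$a_1+\tfrac t2\le a_j\le\Big((\lceil j/2\rceil-1)^2+\tfrac14\Big)t\le\Big((j-1)^2-\tfrac14\Big)t\le b_j .$$

Proposition 4 gives an instance with trace bound $O(\nu t)$ in which the design belonging to $A$ is the unique optimum. Since $|p_1-q_1|=O(1)$, the spectra of the two distinguished designs satisfy the hypotheses of Proposition 5 for large $u$, with $\delta=D\nu|p_1-q_1|$.

If $L\le1/(10\delta)$, every $L$-smoothing rates the design belonging to $B$ at least as highly as the optimum. It then has a non-optimal maximizer and is not exact. ∎

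In the remaining proofs, we take $u$ as large as the trace bound $T$ allows. The monic polynomial $\hat q(\lambda)=\ell^{k-1}q(\lambda/\ell)$ satisfies the hypotheses of Proposition 3. We write $H$ for its realization, which has eigenvalues $\ell D_k\,q_j$.

*Proof of Theorem 2.* Lemma 1 gives the lower bound on the gap, and Theorem 1 gives the upper bound on $L_{\mathbb Z[\mathrm i]}$. Put $\nu=\ell D_k$.

For the gap, take $d=k=n$ and $p_1>q_1$. Apply Proposition 4 to $A=\nu U_n^\top U_n$ and $B=H$. The trace bound is $O(t)$, and the two best values differ by $D\nu(p_1-q_1)\asymp t^{1-n^2}$.

For the smoothness constant, take $d=\lfloor n/2\rfloor$, $k=n$ and $p_1>q_1$. Apply Lemma 2 to
$$A=\nu\,\big(U_d^\top U_d\oplus U_d^\top U_d\oplus tI_{n-2d}\big),\qquad B=H.\qquad∎$$

For real instances, passing from $H$ to a real matrix itself supplies the double eigenvalue.

*Proof of Theorem 3.* Lemma 1 and Theorem 1 again give two of the four inequalities.

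*Smoothness constant.* Take $d=k=\lfloor n/2\rfloor$, $q_1>p_1$ and $\nu=\ell D_k$. The symmetric integer matrix
$$H_{\mathbb R}=\begin{bmatrix}\operatorname{Re}H&-\operatorname{Im}H\\ \operatorname{Im}H&\operatorname{Re}H\end{bmatrix}$$
has each eigenvalue of $H$ twice. Apply Lemma 2 to
$$A=H_{\mathbb R}\oplus\nu tI_{n-2d},\qquad B=\nu\,\big(U_d^\top U_d\oplus n^2tI_{n-d}\big).$$

*Gap.* Put $d=\lceil n/2\rceil$ and $s=n-d$. For $\xi\in[0,3]$, define
$$G=U_d^\top U_d\oplus tI_s,\qquad V=I+\sum_{j=d}^{n-1}\mathbf e_j\mathbf e_{j+1}^\top,\qquad R_\xi=V^\top V+\xi\,\mathbf e_n\mathbf e_n^\top .$$
Let $\alpha(\xi)$ be the smallest root of $\det(G-\lambda R_\xi)$. The matrices $R_\xi$ are uniformly positive definite and bounded. Hence (3) gives $\alpha(\xi)\asymp t^{1-d}$, and in particular $\alpha(\xi)>0$.

The matrix $G-\alpha R_\xi$ is tridiagonal. Its $(j,j+1)$ entry is $2ju+1$ for $j<d$ and $-\alpha$ for $j\ge d$. These entries are nonzero, so its kernel is spanned by one unit vector $\boldsymbol\psi$, and $\psi_n\ne0$. Thus $\alpha$ is a simple root, and
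$$\alpha'(\xi)=-\frac{\alpha\,\psi_n^2}{\boldsymbol\psi^\top R_\xi\boldsymbol\psi}<0 .$$

Let $R'$ be the trailing $s\times s$ block of $R_\xi$. The last $s$ kernel equations are
$$(tI-\alpha R')(\psi_{d+1},\dots,\psi_n)^\top=\alpha\psi_d\,\mathbf e_1 .$$
By Cramer's rule,
$$|\psi_n|=\frac{\alpha^s|\psi_d|}{|\det(tI-\alpha R')|}=O(t^{-ds}).$$
Integrating $\alpha'$ over $[0,3]$ gives
$$0<\alpha(0)-\alpha(3)=O\big(t^{1-d(2s+1)}\big)=O\big(t^{1-n(n+1)/2}\big).$$

Let $\tilde V$ be $V$ with its last row doubled, so that $R_3=\tilde V^\top\tilde V$. The matrices
$$A=4V^{-\top}GV^{-1},\qquad B=4\tilde V^{-\top}G\tilde V^{-1}$$
are symmetric, integral and of norm $O(t)$. Their smallest eigenvalues are $4\alpha(0)$ and $4\alpha(3)$. Proposition 4 completes the proof. ∎

Under the two conjectures, a real realization costs three extra dimensions and a rescaling by $t^{o(1)}$.

*Proof of Proposition 6.* Apply Proposition 2 with $k=n-3$, $d\in\{k,\lfloor k/2\rfloor\}$ and $p_1>q_1$. Put $\theta=\ell q_1$ and $K=\mathbb Q(\theta)$, and let $\mathfrak d$ be the different of $K$. Then $|\operatorname{disc}K|\le t^{O(1)}$.

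Let $\mathcal G$ be the narrow class group of $K$ modulo squares. By the $2$-torsion conjecture,
$$|\mathcal G|\le2^k\,|\mathrm{Cl}(K)[2]|\le t^{o(1)}.$$
The corresponding class field $K'$ is unramified at finite primes, so
$$\log|\operatorname{disc}K'|=|\mathcal G|\log|\operatorname{disc}K|\le t^{o(1)}.$$
Under GRH, every class of $\mathcal G$ contains a prime ideal whose norm is at most polynomial in $\log|\operatorname{disc}K'|$ [14]. Hence there are a prime $\mathfrak p$ of norm $\varpi\le t^{o(1)}$, a fractional ideal $\mathfrak a$ and a totally positive $c\in K$ with
$$c\,\mathfrak a^2=\mathfrak p\,\mathfrak d^{-1}.$$
With the form $\operatorname{Tr}_{K/\mathbb Q}(cxy)$, the lattice $\mathfrak a$ is positive definite and integral. Its dual is $\mathfrak p^{-1}\mathfrak a\subseteq\varpi^{-1}\mathfrak a$.

We use two facts from [15]. First, every positive definite rational quadratic space of rank $k$ embeds in the standard space $\mathbb Q^{k+3}$. Second, every lattice in this space with integral squared lengths lies in a maximal such lattice, and the maximal ones form finitely many isometry classes. So we may assume $\mathfrak a\subseteq\Gamma\subset\mathbb Q^n$, with $\Gamma$ from a finite list depending only on $n$.

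Inner products in $\Gamma$ lie in $\frac12\mathbb Z$. The orthogonal projection $\Pi$ onto the span of $\mathfrak a$ therefore maps $\Gamma$ into $(2\varpi)^{-1}\mathfrak a$. It follows that the self-adjoint operator
$$2\varpi\big(\ell n^2t\,I+(\theta-\ell n^2t)\Pi\big)$$
preserves $\Gamma$. As in the proof of Proposition 3, a bounded integer multiple of it is a symmetric integer matrix $B$. For an integer $\nu\le t^{o(1)}$, the spectrum of $B/\nu$ consists of the roots of $q$ and three copies of $n^2t$.

For $d=k$, apply Proposition 4 to $A=\nu(U_d^\top U_d\oplus tI_3)$ and $B$. For $d=\lfloor k/2\rfloor$, apply Lemma 2 to $A=\nu(U_d^\top U_d\oplus U_d^\top U_d\oplus tI_{n-2d})$ and $B$. In both cases the trace bound is at most $t^{1+o(1)}$, which gives the two claims. ∎
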